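# The Energy Cost of Symmetric Pruning in Quantum Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric pruning makes a quantum neural network easier to train by confining it to an invariant subspace of dimension $d_{\rm eff}<2^n$. Its analysis assumes that the ground state lies in this subspace. We ask how much energy is lost when it does not. For local Hamiltonians of bounded interaction strength, we prove that the worst-case loss is $\Theta(\log(2^n/d_{\rm eff}))$. The upper bound holds for every group generated by qubit permutations and Pauli symmetries of the input state $|0^n\rangle$. It requires no spectral gap, lattice geometry or sign structure, and it extends from the ground energy to the whole spectrum. It follows from a fact that does not involve the Hamiltonian: depolarizing $O(\log(2^n/d_{\rm eff}))$ suitably sampled qubits sends any state into the symmetric subspace with probability $(d_{\rm eff}/2^n)^{O(1)}$. We prove this by combining a submodular decomposition of the group with a maximum principle in the complexified noise strength.

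## 1 Introduction

A common way to improve a quantum neural network (QNN) for ground state preparation is to build the symmetries of the Hamiltonian into the ansatz (Sauvage et al., 2022). Wang et al. (2023) automated this with **symmetric pruning (SP)**, which keeps only the gates generated by terms of the Hamiltonian and ties their parameters along automorphism orbits. The pruned QNN moves in an invariant subspace $V^*$, whose dimension $d_{\rm eff}$ is called the effective dimension. Their tangent kernel analysis predicts that the number of parameters needed for over-parameterization falls by a factor of order $R^2$, where

$$R=2^n/d_{\rm eff}.$$

We call $R$ the **pruning ratio**.

This analysis takes for granted that $V^*$ contains the ground state. However, $V^*$ is fixed by the input state and the symmetry group, and SP never checks where the ground state is. The assumption fails already for two antiferromagnetically coupled spins, where $|00\rangle$ is symmetric and the ground state is not. For a frustrated system, the correct sector is usually unknown. Hence the question:

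*If pruning discards the ground state, how good is the best state that it keeps?*

Projecting the ground state onto $V^*$ gives zero, so the obvious trial state is unavailable. Dimension counting does not help either. Some invariant subspaces fill a $1/(n+1)$ fraction of the Hilbert space and still miss the ground energy by $n$ (Sec. 4). We show that the subspaces cut out by the symmetries of SP cannot behave like this. The loss is at most a constant for each halving of the dimension.

**Contributions.**

1. We prove that restricting to $V^*$ raises the ground energy by $O(\log R)$. More generally, every energy window, widened by $O(\log R)$, keeps an $R^{-O(1)}$ fraction of its levels (Theorem 1). We know of no earlier bound that covers arbitrary local Hamiltonians and arbitrary permutation groups (Table 1).
2. We show that parameter tying attains the bound at every scale of $R$ (Theorem 2).
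3. Our main technical result is an operator inequality showing that sparse noise restores the symmetry of an arbitrary state with probability $R^{-O(1)}$ (Theorem 3).

| Approach | Systems | Symmetries | Conclusion |
|---|---|---|---|
| Perron–Frobenius | nonpositive off-diagonal entries | permutations | no loss |
| Syndrome correction | local | Pauli only | loss $O(\log R)$ |
| Feynman (1954) | translation invariant | translations | bound that depends on the structure factor |
| Harlow & Ooguri (2021) | field theories | finite groups | conjectured level density at high energy |
| **This work** | **local** | **permutations and Pauli** | **worst-case loss $\Theta(\log R)$, level counts at all energies** |

*Table 1: Ways of comparing a symmetry sector with the full spectrum.*

## 2 Effective dimension controls the energy lost by pruning

We fix the setting in Sec. 2.1 and state the main results in Sec. 2.2.

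### 2.1 Problem setup

**Local Hamiltonians.** Let $H=\sum_j\alpha_jH_j$ act on the qubits $[n]=\{1,\dots,n\}$. The $\alpha_j$ are nonzero reals, and the $H_j$ are distinct non-identity Pauli strings on at most $k$ qubits, where $k\ge2$. The interaction strength is

$$J=\max_{v\in[n]}\ \sum_{j:\,H_j\text{ acts on }v}|\alpha_j|.$$

The range and degree of the interactions are unrestricted. The ground energy is $E_0$.

**Symmetry groups.** A *signed permutation* is a unitary $g=Z^aP_\pi$, where $P_\pi$ permutes the qubits and $Z^a=\prod_vZ_v^{a_v}$ with $a\in\{0,1\}^n$. Signed permutations form a finite group, and each of them fixes $|0^n\rangle$. We write $\operatorname{supp}g=\{v:gX_vg^\dagger\ne X_v\}$ for the set of qubits on which $g$ acts nontrivially.

**Definition 1 (Pruning ratio and pruning loss).** Let $\mathcal G$ be a group of signed permutations, and let $V^*$ be the space of vectors that it fixes. Put

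$$\Pi=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}g,\qquad d_{\rm eff}=\dim V^*=\operatorname{Tr}\Pi,\qquad R=\frac{2^n}{d_{\rm eff}}.$$

If $\mathcal G$ commutes with $H$, let $H^*$ be the restriction of $H$ to $V^*$, with lowest eigenvalue $E^*$. The *pruning loss* is $E^*-E_0$.

Signed permutations have nonnegative trace (Lemma 2), so $1\le R\le|\mathcal G|$.

**Symmetric pruning.** SP first deletes idle qubits. This costs no energy, and we assume it has been done. It then keeps the generators $H_j$ and ties those in the same orbit $O$ of $\operatorname{Aut}(H)$, the group of qubit permutations that preserve $H$. The tied gates are $\exp(-i\theta\sum_{j\in O}H_j)$.

The *SP group* of $H$ is generated by $\operatorname{Aut}(H)$ and the strings $Z^a$ that commute with every $H_j$. It commutes with $H$ and with all tied gates. With input $|0^n\rangle$, every variational state therefore lies in its fixed space $V^*$. The input $|+\rangle^{\otimes n}$ is covered by exchanging $X$ and $Z$.

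### 2.2 A logarithmic law for the pruning loss

Let $N(I)$ and $N^*(I)$ count the eigenvalues of $H$ and $H^*$ in an interval $I$, with multiplicity. The next theorem and its corollary are proved in Appendix A.

**Theorem 1.** *Let $\mathcal G$ be any group of signed permutations that commutes with $H$. Put $C=22000$ and $\Delta=CkJ\ln R$. Then, for all $a\le b$,*

$$N^*([a-\Delta,b+\Delta])\ \ge\ R^{-C}N([a,b]).$$

*In particular, every eigenvalue of $H$ is within $\Delta$ of an eigenvalue of $H^*$, and*

$$0\le E^*-E_0\le CkJ\,\ln\frac{2^n}{d_{\rm eff}}.$$

**Corollary 1.** *At every inverse temperature $\beta>0$, the free energies $f=-\beta^{-1}\ln\operatorname{Tr}e^{-\beta H}$ and $f^*=-\beta^{-1}\ln\operatorname{Tr}e^{-\beta H^*}$ satisfy*

$$0\le f^*-f\le C(kJ+\beta^{-1})\ln R.$$

The dependence on $R$ cannot be improved, as we show in Appendix B.

**Theorem 2.** *For all integers $1\le m\le n/2$, there is a 2-local Hamiltonian on a connected $n$-vertex graph of degree at most five with the following properties. Its ansatz is universal before the parameters are tied. Its SP group has $R=(4/3)^m$, and*

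$$E^*-E_0\ge4J\ln R.$$

Thus, for fixed $k$, $n\ge2$ and $4/3\le R\le2^n$, the largest loss among instances of pruning ratio at most $R$ is $\Theta(J\ln R)$. The predicted saving in parameters is polynomial in $R$, while the price in energy is logarithmic. For bounded $k$ and $J$, the error per qubit vanishes whenever $d_{\rm eff}=2^{n-o(n)}$, whichever sector holds the ground state.

**Remark.** (i) The pruning loss is the error forced by the symmetry constraint. No choice of depth or optimizer gives an energy below $E^*$, and an ansatz that is controllable on $V^*$ attains it. A less expressive ansatz can have an additional error, which we do not bound. (ii) The constant $C$ is large and not optimized, so Theorem 1 is a scaling law. Proposition 1 below has a small constant for lattice groups.

## 3 Symmetry restoration by sparse noise

To obtain a symmetric trial state, we disturb an eigenstate on a few qubits and then project it onto $V^*$. A sparse disturbance is exponentially unlikely to change the energy by a large amount (Arad et al., 2016). It therefore suffices to show that the projection succeeds with a probability that is not too small.

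For $B\subseteq[n]$, let

$$\mathcal D_B(A)=2^{-|B|}I_B\otimes\operatorname{Tr}_BA.$$

This channel conjugates by a uniformly random Pauli string on $B$. It is unital and self-adjoint.

**Theorem 3.** *For every group $\mathcal G$ of signed permutations, there are numbers $q_v\ge0$ with $\sum_vq_v\le5250\ln R$ such that*

$$\sum_{B\subseteq[n]}q^B\,\mathcal D_B(\Pi)\ \succeq\ R^{-8}I,\qquad\text{where } q^B=\prod_{v\in B}q_v.$$

The proof is in Appendix C. The rates $q_v$ are built from the set function

$$r(B)=\log_2[\mathcal G:\mathcal G_B],\qquad \mathcal G_B=\{g\in\mathcal G:\operatorname{supp}g\cap B=\emptyset\},$$

which counts the bits of a group element that are visible on $B$.

> **Algorithm 1: Symmetry restoration**
>
> **Input:** a group $\mathcal G$ and an arbitrary $n$-qubit state.
>
> **Step 1.** Set $L_0=\emptyset$. While $L_{j-1}\ne[n]$, let
> $$\lambda_j=\min_{L\supsetneq L_{j-1}}\frac{r(L)-r(L_{j-1})}{|L\setminus L_{j-1}|},$$
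> let $L_j$ be the largest minimizer, and set $p_v=\lambda_j$ for $v\in L_j\setminus L_{j-1}$.
>
> **Step 2.** Set $w_v=\min(p_v,1)$ and $q_v=750w_v$. Depolarize each qubit $v$ independently with probability $q_v/(1+q_v)$.
>
> **Step 3.** Measure $\{\Pi,I-\Pi\}$ and accept on the outcome $\Pi$.

By Theorem 3, the algorithm depolarizes $O(\ln R)$ qubits on average and accepts every input with probability at least $R^{-5258}$.

The difficulty is interference. The acceptance probability is an average of $|\mathcal G|$ terms, one for each group element, and these terms can cancel. If all non-identity elements have large support, noise suppresses them so strongly that the identity term dominates. This easy case gives a bound for every sector, proved in Appendix D.

**Proposition 1.** *Let $\mathcal G\neq\{I\}$ commute with $H$, and let $\mu=\min_{g\ne I}|\operatorname{supp}g|$. Every nonzero isotypic component of $\mathcal G$ contains a state of energy at most*

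$$E_0+9kJ\,\frac n\mu\,\ln(2|\mathcal G|).$$

In general $\mu$ can be constant. The non-identity terms can then outweigh the identity by an exponential factor at the noise level we can afford. We handle this by making the noise strength $t$ complex. The acceptance probability tends to $1/R$ exponentially fast as $t\to\infty$. The weights of Step 1 ensure that its modulus barely exceeds $1/R$ along two complex rays. By the maximum principle, such a function cannot be uniformly tiny at bounded $|t|$.

## 4 Examples

**Lattice models.** A model on a torus of fixed dimension whose SP group has order $O(n)$ loses $O(kJ\log n)$, however frustrated it is. Now suppose that a model on an $\ell\times\ell$ torus also has $\ell$ line symmetries, as compass models do, so that $|\mathcal G|=O(\ell^22^\ell)$. Then $\mu\le\ell$, and Proposition 1 is vacuous. Theorem 1 gives a loss of $O(kJ\sqrt n)$.

**Polynomial effective dimension.** For even $n$, let

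$$H=\frac1{3(n-1)}\sum_{u<v}(X_uX_v+Y_uY_v+Z_uZ_v),$$

so that $J=1$. The space $V^*$ is spanned by the Dicke states of even weight, and $d_{\rm eff}=n/2+1$. The double sum equals $2S(S+1)-3n/2$ at total spin $S$. Hence $V^*$ lies in the *highest* eigenspace, and the loss is $n(n+2)/(6(n-1))=\Theta(\ln R)$. The regime that is most attractive for trainability is one in which pruning can cost the entire spectral width.

**Other invariant subspaces.** For even $n$, let $H=\sum_v(-1)^vZ_v$. The unitary $e^{i\pi H/n}$ generates a finite group of on-site symmetries that fix $|0^n\rangle$. Its fixed space is $\ker H$, of dimension $\binom n{n/2}\ge2^n/(n+1)$, and the loss is $n$. So Theorem 1 fails for general invariant subspaces, and even for general finite on-site groups.

## 5 Related work

The relevant literature concerns symmetric ansätze, the spectra of symmetry sectors, and the tools used in the proof.

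**Symmetric ansätze.** Wang et al. (2023) and Sauvage et al. (2022) tie parameters along orbits and work in a sector that is taken to contain the target. Seki et al. (2020) restore spatial symmetry by projecting a variational state. Known drawbacks of symmetric circuits include depth lower bounds (Bravyi et al., 2020) and non-universality (Marvian, 2022), and Park (2021) adds symmetry-breaking layers to reduce depth and to select a sector. These works do not give a general bound on the cost of choosing the wrong sector.

**Spectra of symmetry sectors.** Positivity arguments identify the ground sector for special sign structures (Lieb & Mattis, 1962). Suppose that $\mathcal G$ consists only of $Z$-strings. Then any syndrome can be corrected by at most $\log_2R$ bit flips, which is the redundancy bound on the covering radius (Cohen et al., 1997). The loss is therefore at most $2J\log_2R$. Theorem 3 is an analogue of this bound for non-abelian groups that move qubits. Exciting locally and then projecting onto a sector goes back to the single-mode approximation (Feynman, 1954). Harlow & Ooguri (2021) conjecture the exact share of each sector at high energy in field theories, on the grounds that the identity term dominates. Proposition 1 uses the same mechanism. Theorem 1 is coarser than their formula, but it holds down to the ground state and does not need that dominance.

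**Tools.** Lemma 1 is the locality estimate of Arad et al. (2016) in our normalization. Step 1 of Algorithm 1 is the lexicographically optimal base of Fujishige (1980). Lemma 4 is a group analogue of contraction bounds in network reliability (Lomonosov & Polesskii, 1972). The analytic step is a Phragmén–Lindelöf argument. Complex analysis has been applied to erasure noise before, in population recovery (Moitra & Saks, 2013).

## 6 Conclusions

The effective dimension was introduced to measure what symmetric pruning gains. It also determines what the symmetry constraint can cost: the worst-case energy loss is $\Theta(\log(2^n/d_{\rm eff}))$, and the whole spectrum survives at that resolution. Two questions remain open. The first is whether the bound holds in every sector of every group, beyond the large-support case of Proposition 1. The second is whether, for a given group, $\ln R$ can be replaced in the ground energy bound by the size of the smallest set $B$ with $\mathcal G_B=\{I\}$.

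## A Proof of Theorem 1

The proof combines Theorem 3 with the following lemma. Throughout, $\|\cdot\|$ is the operator norm.

**Lemma 1 (adapted from Arad et al., 2016, Lemma 3.1).** *Let $P$ be the spectral projector of $H$ on $[a,b]$. Let $Q$ be its spectral projector on $[b+\Delta,\infty)$ or on $(-\infty,a-\Delta]$, where $\Delta\ge0$. Then, for every $B\subseteq[n]$,*

$$\operatorname{Tr}(Q\,\mathcal D_B(P))\le2^{|B|}e^{-\Delta/(2kJ)}\operatorname{Tr}P.$$

*Proof of Theorem 1.* The case $\mathcal G=\{I\}$ is trivial, so assume $|\mathcal G|\ge2$. An element $g\ne I$ is either a traceless $Z$-string or has at most $2^{n-1}$ nonzero diagonal entries. Hence $1/R\le\frac12+\frac1{2|\mathcal G|}\le\frac34$.

Let $P$, $Q_0$, $Q_+$ and $Q_-$ be the spectral projectors of $H$ on $[a,b]$, $[a-\Delta,b+\Delta]$, $[b+\Delta,\infty)$ and $(-\infty,a-\Delta]$. They commute with $\Pi$, so $\Pi\preceq\Pi Q_0+Q_++Q_-$. Write $N=\operatorname{Tr}P$ and $N^*=\operatorname{Tr}(\Pi Q_0)$. Since $0\preceq\mathcal D_B(P)\preceq I$, Lemma 1 gives

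$$\operatorname{Tr}(P\,\mathcal D_B(\Pi))=\operatorname{Tr}(\Pi\,\mathcal D_B(P))\le N^*+2\cdot2^{|B|}R^{-11000}N.$$

Multiply by $q^B$ and sum over $B$. We have $\sum_Bq^B=\prod_v(1+q_v)\le R^{5250}$, and likewise $\sum_B2^{|B|}q^B\le R^{10500}$. Theorem 3 now yields

$$R^{-8}N\le R^{5250}N^*+2R^{-500}N.$$

As $R\ge4/3$, the last term is at most $\frac12R^{-8}N$. Therefore $N^*\ge\frac12R^{-5258}N\ge R^{-C}N$. The remaining claims follow by taking $a=b$ to be an eigenvalue of $H$. ∎

*Proof of Corollary 1.* Theorem 1 gives $N^*((-\infty,E+\Delta])\ge R^{-C}N((-\infty,E])$. Also,

$$\operatorname{Tr}e^{-\beta H}=\beta\int_{\mathbb R}e^{-\beta E}N((-\infty,E])\,dE,$$

and the same identity holds for $H^*$. Hence $R^{-C}e^{-\beta\Delta}\operatorname{Tr}e^{-\beta H}\le\operatorname{Tr}e^{-\beta H^*}\le\operatorname{Tr}e^{-\beta H}$. Take logarithms. ∎

### A.1 Proof of Lemma 1

Let $A$ be a Pauli string supported in $B$. The commutator of $H$ with a string of weight $m$ is a combination of strings of weight at most $m+k$, whose coefficients have absolute sum at most $2Jm$. Expanding in nested commutators, for $\sigma=\pm1/(4kJ)$ we get

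$$\|e^{\sigma H}Ae^{-\sigma H}\|\le\sum_{\ell\ge0}\frac{(2J|\sigma|)^\ell}{\ell!}\prod_{i=0}^{\ell-1}(|B|+ik)=(1-2kJ|\sigma|)^{-|B|/k}\le2^{|B|/2}.$$

Write $QAP=Qe^{-\sigma H}\,(e^{\sigma H}Ae^{-\sigma H})\,e^{\sigma H}P$. Choose $\sigma>0$ for the upper interval and $\sigma<0$ for the lower one. Then $\|QAP\|\le2^{|B|/2}e^{-\Delta/(4kJ)}$. Finally, $\operatorname{Tr}(QAPA)\le\|QAP\|^2\operatorname{Tr}P$, and averaging over $A$ proves the lemma. ∎

## B Proof of Theorem 2

Partition $[n]$ into blocks $b_1,\dots,b_{n-m}$, of which the first $m$ are pairs and the rest are singletons. Let $H=H^{(0)}+\varepsilon H^{(1)}$ with $\varepsilon>0$, where

$$H^{(0)}=\sum_{i\le m}(XX+YY+ZZ)_{b_i},$$

$$H^{(1)}=\sum_i\sum_{v\in b_i}(i\,X_v+Z_v)+\sum_{i<n-m}\ \sum_{u\in b_i,\,v\in b_{i+1}}Z_uZ_v,$$

and $i$ is the block index. The interaction graph is connected and has degree at most five. The untied generators include every $X_v$, every $Z_v$, and $Z_uZ_v$ on every edge, so they are universal.

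Since every $X_v$ is a term, no nontrivial $Z$-string is a symmetry. The coefficients of the $X_v$ force an automorphism to preserve each block, and a swap inside a pair does preserve $H$. The SP group is therefore generated by the $m$ swaps. Thus $d_{\rm eff}=3^m2^{n-2m}$ and $R=(4/3)^m$.

The operator $XX+YY+ZZ$ equals $1$ on triplets and $-3$ on the singlet. So $H^{(0)}$ equals $m$ on $V^*$ and has ground energy $-3m$. As $\varepsilon\to0$, we have $E^*-E_0\to4m$ and $J\to3$, so $4J\ln R\to12m\ln(4/3)<3.5m$. Any sufficiently small $\varepsilon$ works. ∎

## C Proof of Theorem 3

For $z\in\mathbb C^n$, define the linear map

$$\mathcal N_z=\prod_{v}\big(z_v\,\mathrm{id}+(1-z_v)\mathcal D_{\{v\}}\big)=\sum_{B}\ \prod_{v\in B}(1-z_v)\prod_{v\notin B}z_v\ \mathcal D_B.\tag{1}$$

We use the same symbol for the corresponding map on a subset of the qubits. Write $p(B)=\sum_{v\in B}p_v$, and similarly $w(B)$. The support of a group is the union of the supports of its elements. We need three lemmas, which are proved in Secs. C.1–C.3.

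**Lemma 2.** *Every signed permutation $g$ satisfies $0\le2^{-n}\operatorname{Tr}g\le2^{-|\operatorname{supp}g|/2}$ and*

$$\|\mathcal N_z(g)\|\le\prod_{v\in\operatorname{supp}g}\Big(|z_v|+\frac{|1-z_v|}{\sqrt2}\Big).$$

**Lemma 3.** *The weights in Algorithm 1 are well defined and nonnegative. Moreover:*

*(a) $p(B)\le r(B)$ for every $B$.*

*(b) Every level set $L=\{v:p_v\le c\}$ is invariant under the qubit permutations underlying $\mathcal G$, and $p(L)=r(L)$.*

*(c) The total $s=\sum_vw_v$ is at most $7\ln R$.*

**Lemma 4.** *Let $\mathcal K$ be a group of signed permutations. Let $p_v\ge0$ be weights with $\log_2|\mathcal K'|\le p(\operatorname{supp}\mathcal K')$ for every subgroup $\mathcal K'\le\mathcal K$. Then, for all $\tau\ge0$,*

$$\sum_{h\in\mathcal K}e^{-\tau p(\operatorname{supp}h)}\le(1+e^{-\tau})^{\log_2|\mathcal K|}.$$

*Proof of Theorem 3.* Put $T=750$, so that $q_v=Tw_v$. Lemma 3(c) gives $\sum_vq_v\le5250\ln R$. Fix a unit vector $\psi$ and define the entire function

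$$F(t)=R\,\langle\psi|\mathcal N_{z(t)}(\Pi)|\psi\rangle,\qquad z_v(t)=e^{-w_vt}.$$

We study it on the region $\Omega=\{t:|t|\ge T,\ |\arg t|\le\pi/6\}$.

**Step 1: Behavior at infinity.** Expand $\Pi$ in Pauli strings. The identity has coefficient $1/R$, and $\mathcal N_{z(t)}$ multiplies a string with support $S$ by $e^{-w(S)t}$. By Lemma 3(b) with $c=0$, the group acts trivially on the qubits with $w_v=0$. Hence $w(S)>0$ for every non-identity string that occurs. So, for some $\gamma>0$,

$$F(t)=1+O(e^{-\gamma|t|})\quad\text{uniformly on }\Omega.\tag{2}$$

We will not need any estimate on $\gamma$ or on the implied constant.

**Step 2: A bound on the rays.** We claim that

$$|F(t)|\le\exp\big(s\,(T/|t|)^6\big)\qquad\text{when }|t|\ge T\text{ and }\arg t=\pm\pi/6.\tag{3}$$

Fix such a $t$. Put $x=\operatorname{Re}t=\sqrt3|t|/2$ and $y=\sqrt x>25$. Split the qubits into

$$L=\{v:p_v\le1/y\},\qquad M=[n]\setminus L.$$

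By Lemma 3(b), each $g\in\mathcal G$ factors as $g_L\otimes g_M$, where both factors are signed permutations. Let $\mathcal K=\{g_L:g\in\mathcal G\}$. The kernel of $g\mapsto g_L$ is $\mathcal G_L$, so $\log_2|\mathcal K|=r(L)=p(L)=w(L)$. Let $\Pi_M$ be the average of $\mathcal G_L$, viewed as a projector on the qubits $M$. For each $h\in\mathcal K$, choose an element $h\otimes g_h\in\mathcal G$. Then

$$\Pi=\frac1{|\mathcal K|}\sum_{h\in\mathcal K}h\otimes g_h\Pi_M.\tag{4}$$

All group elements have nonnegative trace. Keeping only those in $\mathcal G_L$ gives

$$\frac1R\ge\frac{2^{-|M|}\operatorname{Tr}\Pi_M}{|\mathcal K|}.\tag{5}$$

*The factor on $M$.* A partial trace does not increase the trace norm, so $\|\mathcal D_B(g_h\Pi_M)\|\le2^{-|B|}\operatorname{Tr}\Pi_M$ for $B\subseteq M$. By (1),

$$\|\mathcal N_z(g_h\Pi_M)\|\le\operatorname{Tr}\Pi_M\prod_{v\in M}\Big(|z_v|+\frac{|1-z_v|}2\Big)\le2^{-|M|}\operatorname{Tr}\Pi_M\prod_{v\in M}(1+3|z_v|).$$

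On $M$ we have $w_v\ge1/y$. Hence $|z_v|\le e^{-y}$ and $|M|\le y\,w(M)$. Since $3ye^{-y}\le e^{-0.18y}$ for $y\ge25$,

$$\|\mathcal N_z(g_h\Pi_M)\|\le2^{-|M|}\operatorname{Tr}\Pi_M\,\exp\big(w(M)e^{-0.18y}\big).\tag{6}$$

*The factor on $L$.* Here $w_v=p_v$, and

$$|1-z_v|=\Big|\int_0^{p_v}te^{-ut}\,du\Big|\le\frac2{\sqrt3}(1-e^{-p_vx}).$$

As $p_vx\le y$, concavity gives $1-e^{-p_vx}\ge p_vy(1-e^{-y})$. Since $1-\sqrt{2/3}>0.183$,

$$|z_v|+\frac{|1-z_v|}{\sqrt2}\le1-\big(1-\sqrt{2/3}\big)(1-e^{-p_vx})\le e^{-0.18yp_v}.$$

A subgroup of $\mathcal K$ with support $S$ lies in the image of $\mathcal G_{L\setminus S}$. This image has order $2^{r(L)-r(L\setminus S)}$, which is at most $2^{p(S)}$ by Lemma 3(a,b). So Lemma 4 applies to $\mathcal K$. Together with Lemma 2, it gives

$$\sum_{h\in\mathcal K}\|\mathcal N_z(h)\|\le\sum_{h\in\mathcal K}e^{-0.18y\,p(\operatorname{supp}h)}\le\exp\big(w(L)e^{-0.18y}\big).\tag{7}$$

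Combining (4)–(7), we obtain $|F(t)|\le\exp(se^{-0.18y})$. The maximum of $y^{12}e^{-0.18y}$ over $y>0$ is $(12/(0.18e))^{12}<25^{12}$. Thus $e^{-0.18y}\le(625/x)^6\le(T/|t|)^6$, which proves (3).

**Step 3: The maximum principle.** For $\eta>0$, let

$$\Phi(t)=F(t)\exp\big(s(T/t)^6+\eta(T/t)^3\big).$$

On the two rays, $(T/t)^6=-(T/|t|)^6$ and $(T/t)^3$ is purely imaginary. So $|\Phi|\le1$ there, by (3).

By (2), $\Phi\to1$ uniformly at infinity in $\Omega$. Also by (2), $\Phi(t)=1+\eta T^3t^{-3}+O(t^{-6})$ for real $t\to\infty$, so $|\Phi|$ exceeds $1$ somewhere. Hence $|\Phi|$ attains a maximum greater than $1$ on $\Omega$. By the maximum modulus principle, it does so on the boundary, and therefore on the arc $|t|=T$.

On this arc, $|\Phi|\le|F|e^{s+\eta}$. The maximum of $|F|$ on the arc thus exceeds $e^{-s-\eta}$ for every $\eta>0$. So there is a point $t_0$ on the arc with

$$|F(t_0)|\ge e^{-s}\ge R^{-7}.$$

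**Step 4: Return to positive weights.** Since $\operatorname{Re}t_0>0$, we have $|z_v(t_0)|\le1$ and $|1-z_v(t_0)|\le Tw_v=q_v$. Every $\mathcal D_B(\Pi)$ is positive semidefinite. The triangle inequality in (1) gives

$$R^{-7}\le|F(t_0)|\le R\sum_Bq^B\langle\psi|\mathcal D_B(\Pi)|\psi\rangle.$$

The $q_v$ do not depend on $\psi$, so this is the stated operator inequality. ∎

### C.1 Proof of Lemma 2

The operator $g$ permutes the bits of a basis vector $|\xi\rangle$ and multiplies it by a sign $(-1)^{c\cdot\xi}$. Suppose that $v$ lies on a cycle of length at least two. Tracing out $v$ forces $\xi_v$ to equal the preceding bit on the cycle. The result is a signed permutation of the other qubits, with $v$ removed from its cycle. Tracing out the last qubit of a cycle gives a factor $\operatorname{Tr}I=2$ or $\operatorname{Tr}Z=0$.

Hence $\operatorname{Tr}_Bg$ is either zero or $2^m$ times a signed permutation, where $m$ is the number of cycles contained in $B$. In particular, $\operatorname{Tr}g\ge0$.

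Let $B\subseteq\operatorname{supp}g$. A cycle of length one in $B$ carries $Z$ and makes the partial trace vanish. If there is no such cycle, then $m\le|B|/2$. Depolarizing a qubit outside the support has no effect. So, for every $B\subseteq[n]$,

$$\|\mathcal D_B(g)\|\le2^{-|B\cap\operatorname{supp}g|/2}.$$

Taking $B=[n]$ gives the trace bound. Expanding (1) over the qubits in $\operatorname{supp}g$ gives the bound on $\mathcal N_z(g)$. ∎

### C.2 Proof of Lemma 3

The function $r$ is nondecreasing and has $r(\emptyset)=0$. It is invariant under the qubit permutations underlying $\mathcal G$, because conjugate subgroups have equal order. Since $\mathcal G_A\cap\mathcal G_B=\mathcal G_{A\cup B}$ and $\mathcal G_A\mathcal G_B\subseteq\mathcal G_{A\cap B}$, we have $|\mathcal G_A||\mathcal G_B|\le|\mathcal G_{A\cap B}||\mathcal G_{A\cup B}|$. That is, $r$ is submodular:

$$r(A)+r(B)\ge r(A\cap B)+r(A\cup B).$$

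On supersets of $L_{j-1}$, the function $L\mapsto r(L)-r(L_{j-1})-\lambda_j|L\setminus L_{j-1}|$ is nonnegative and submodular. Its zeros are therefore closed under unions, so the largest minimizer $L_j$ exists and is unique. By uniqueness and induction, each $L_j$ is invariant. We have $\lambda_1\ge0$. Also $\lambda_{j+1}>\lambda_j$, since otherwise $L_{j+1}$ would be a larger minimizer at stage $j$.

The level sets of $p$ are thus the sets $L_j$, and $p(L_j)=r(L_j)$ by telescoping. This proves (b).

For (a), submodularity and the definition of $\lambda_j$ give

$$r(B\cap L_j)-r(B\cap L_{j-1})\ge r\big((B\cap L_j)\cup L_{j-1}\big)-r(L_{j-1})\ge\lambda_j\,|B\cap(L_j\setminus L_{j-1})|.$$

Now sum over $j$.

For (c), let $g$ be uniform in $\mathcal G$. Independently, let $B$ contain each qubit independently with probability $\kappa=1-2^{-1/2}$. By Lemma 2 and (a),

$$\frac1R\le\mathbb E\,2^{-|\operatorname{supp}g|/2}=\Pr[g\in\mathcal G_B]=\mathbb E\,2^{-r(B)}\le\mathbb E\,2^{-w(B)}=\prod_v\big(1-\kappa(1-2^{-w_v})\big).$$

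Since $1-2^{-u}\ge u/2$ on $[0,1]$, the product is at most $e^{-\kappa s/2}\le e^{-s/7}$. ∎

### C.3 Proof of Lemma 4

Denote the sum by $S_{\mathcal K}(\tau)$, and put $u=1+e^{-\tau}$ and $\ell=\log_2|\mathcal K|$. We use induction on $|\mathcal K|$. The claim is clear for the trivial group.

For $v\in\operatorname{supp}\mathcal K$, the elements that act trivially on $v$ form a proper subgroup $\mathcal K_v$, which has order at most $2^{\ell-1}$. By induction, $S_{\mathcal K_v}\le u^{\ell-1}$. Also $S_{\mathcal K_v}\le S_{\mathcal K}$. Differentiating in $\tau$ and using $p(\operatorname{supp}\mathcal K)\ge\ell$, we get

$$-S_{\mathcal K}'=\sum_{v\in\operatorname{supp}\mathcal K}p_v\,(S_{\mathcal K}-S_{\mathcal K_v})\ge\ell\max(0,\,S_{\mathcal K}-u^{\ell-1})\ge\ell\,(S_{\mathcal K}-u^{\ell-1}).$$

On the other hand, $-(u^\ell)'=\ell(u^\ell-u^{\ell-1})$. So $D=S_{\mathcal K}-u^\ell$ satisfies $D'\le-\ell D$ and $D(0)=0$. Thus $e^{\ell\tau}D$ is nonincreasing, and $D\le0$. ∎

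## D Proof of Proposition 1

Let $\delta=3.5\ln(2|\mathcal G|)/\mu$. If $\delta\ge1$, the allowed excess energy is more than $2Jn\ge2\|H\|$, and there is nothing to prove. Otherwise, take $z_v=1-\delta$ for all $v$. For $g\ne I$, Lemma 2 gives

$$\|\mathcal N_z(g)\|\le e^{-(1-2^{-1/2})\delta\mu}\le\frac1{2|\mathcal G|}.$$

The isotypic projector of an irreducible character $\chi$ is $\Pi_\chi=\frac{\chi(I)}{|\mathcal G|}\sum_g\overline{\chi(g)}\,g$. Since $|\chi(g)|\le\chi(I)$, it follows that $\mathcal N_z(\Pi_\chi)\succeq I/(2|\mathcal G|)$.

Let $E_0+\Delta$ be the lowest energy in this component, and let $P$ project onto the ground space of $H$. Then $\Pi_\chi$ is dominated by the spectral projector on $[E_0+\Delta,\infty)$. By (1) and Lemma 1,

$$\frac{\operatorname{Tr}P}{2|\mathcal G|}\le\operatorname{Tr}(\Pi_\chi\,\mathcal N_z(P))\le(1+\delta)^ne^{-\Delta/(2kJ)}\operatorname{Tr}P.$$

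Hence $\Delta\le2kJ\big(\ln(2|\mathcal G|)+\delta n\big)\le9kJ\,(n/\mu)\ln(2|\mathcal G|)$. ∎
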